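# The Implicit Bias of Heterogeneity towards Causal Structure: Adam Learns the Causal Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Gu and Fang showed that SGD with single-environment batches suppresses spurious signals that vary strongly enough. We ask whether ordinary training can learn a whole causal model, including the directions of its edges, and we prove that Adam can. We consider a linear structural causal model whose mechanisms vary independently across environments. An unconstrained affine layer is fitted by Gaussian maximum likelihood, with one environment per batch and reshuffled epochs. The loss cannot tell a causal factorization from an anticausal one. Nevertheless, in the small-step limit and on inputs of small scale, Adam converges from a random initialization to a root-$n$ consistent estimate of the causal model, where $n$ is the number of environments. The heterogeneity may be arbitrarily weak, and two samples per environment suffice. The reason is that Adam implicitly minimizes the sum, over parameters, of the across-environment standard deviations of the gradient. This is an $\ell_1$ measure of mechanism shift. SGD fails at every step size, and so does every method that sees only pooled samples. The analysis also covers variance shifts, nonlinear flows and multi-environment matrix sensing.

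## 1 Introduction

When many parameter values fit the data equally well, the optimizer decides which one is learned. Most theory of this implicit bias concerns simplicity on a single distribution. Xu, Gu and Fang [1] initiated its study on data from many environments. In a matrix sensing model, they proved that large-step SGD with single-environment batches learns the invariant signal and suppresses the varying one. They proposed this as a reason why models trained on associations might acquire causal knowledge.

Their theorem stops short of that proposal in two ways. Its step-size window is nonempty only when the spurious signal fluctuates far more than both its own mean and the invariant signal. Moreover, the model contains no causal graph, so nothing has to be oriented. *Can standard training tell cause from effect, even when the environments differ only slightly?*

We study this question in a model where the loss offers no help. Let $X\in\mathbb R^d$ follow a linear structural causal model, and let $W^\star$ map the centered variables to their standardized noises. The zero pattern of $W^\star$ is the causal graph. We train an affine layer to map the data to a standard Gaussian. For every orthogonal $R$, the weights $RW^\star$ have the same loss as $W^\star$ on every sample. This family contains a triangular model for each ordering of the variables, so any preference for the true ordering must come from the optimizer. We identify the following preference.

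> *Among equally good fits, Adam moves towards those in which a change of environment affects few parameters. If causal mechanisms change independently, this singles out the causal parametrization.*

**Theorem 1 (Main result, informal).** *Suppose that the mechanisms vary independently across $n$ environments, each with at least two samples, and that a generic distinctness condition holds. Feed the layer the inputs $\lambda X$. In the small-step limit, Adam with single-environment batches converges from a random initialization to weights $W_\infty$ with*
$$\lambda W_\infty=PW^\star+O(\lambda)+O_{\mathbb P}(n^{-1/2})$$
*for a signed permutation matrix $P$. The weights learned by SGD remain uniformly rotated at all times.*

The training uses no acyclicity constraint, sparsity penalty or invariance penalty, and no knowledge of which mechanisms changed. Unlike in [1], the limit still minimizes the pooled loss. Heterogeneity only has to break a tie, which is why it can be arbitrarily weak.

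**Notations.** The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. We write $\mathrm O(d)$ for the orthogonal group, with $d\ge2$, and $\mathcal P$ for the signed permutation matrices. Constants $C$ may change from line to line. A *second-order critical point* is a critical point with positive semidefinite Hessian.

## 2 Related Works

**Implicit Regularization.** Smith et al. [3] derived a gradient-norm penalty for reshuffled SGD by expanding one epoch. Li, Wang and Arora [4] described the slow motion of SGD along a manifold of minimizers. The closest work on dynamics is by Li, Wen and Lyu [5], refined in [6]. For independently sampled batches with label noise, they show that Adam reduces $\sum_i(\nabla^2L)_{ii}^{1/2}$. Cattaneo and Shigida [7] expand reshuffled Adam over $O(1/\eta)$ steps. Our Theorem 6 combines the epoch expansion of [3] with a preconditioned projection in the spirit of [5]. It covers $O(1/\eta^2)$ steps and assumes no relation between the gradient covariance and the Hessian. This matters here, because the pooled Hessian does not determine causal directions.

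**Adaptivity and Symmetry.** Singh [8] classifies optimizers by whether they respect the rotation symmetry of a factored model. Theorem 3(a) rests on the same equivariance. It was observed experimentally in [9] that Adam can separate super-Gaussian sources under a Gaussian model. The flow we obtain is related to the diagonalizing flows of Brockett [10] and Wegner [11].

**Causal Learning from Environments.** Heterogeneity is known to make causal structure identifiable. Existing methods use invariance tests [13], joint diagonalization [14, 15], tests on pairs of samples from one environment [16], or purpose-built objectives [20]. Bengio et al. [17] observed that unchanged mechanisms receive zero expected gradient in the causal parametrization. This idea underlies the sparse mechanism shift hypothesis [18] and its use as a score [19]. Our identification step is in this tradition and amounts to diagonalizing the total and between-environment covariances together. Our contribution is to prove that a general-purpose optimizer carries out such an identification unprompted. We know of no earlier theorem in which implicit bias recovers a causal graph.

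## 3 Main Results

### 3.1 Problem Formulation

**Data Generating Process.** Fix an unknown directed acyclic graph on $\{1,\dots,d\}$. In environment $e$,
$$X_k=\sum_{l\in\mathrm{pa}(k)}B^{(e)}_{kl}X_l+\xi_k,\qquad k=1,\dots,d,$$
with independent noises $\xi_k$. The *mechanism* of node $k$ consists of its slopes and the law of $\xi_k$, whose mean need not be zero. We draw $n$ environments independently and observe $m\ge2$ independent samples $x_1^{(e)},\dots,x_m^{(e)}$ from each.

Unconditional expectations refer to the *pooled* law, in which the environment is also random. Put $B=\mathbb EB^{(e)}$, and let $\Omega$ be the diagonal matrix of standard deviations of $(I-B)X$. Define
$$W^\star=\Omega^{-1}(I-B),\qquad Z=W^\star(X-\mathbb EX).$$

**Algorithm.** The parameters are $\theta=(W,b)$, where $W\in\mathbb R^{d\times d}$ is invertible. For an input scale $\lambda>0$, the Gaussian negative log-likelihood of batch $e$ is, up to a constant,
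$$L_e(\theta)=\frac1{2m}\sum_{i=1}^m\big\|\lambda Wx_i^{(e)}+b\big\|^2-\log|\det W|. \tag{1}$$
We write $L=\frac1n\sum_eL_e$. Every $L_e$ is invariant under $\theta\mapsto R\theta=(RW,Rb)$ for $R\in\mathrm O(d)$. Throughout, the law of $\theta_0$ is invariant under these rotations. One example is $b_0=0$ with i.i.d. centered Gaussian entries in $W_0$.

> **Algorithm 1 (`HeteroAdam`).** Set $q_0=v_0=0$. In each epoch, visit the $n$ environments in a fresh uniformly random order. At step $t$, let $g_t=\nabla L_{e_t}(\theta_t)$ and update coordinatewise:
> $$q_{t+1}=\beta_1q_t+(1-\beta_1)g_t,\qquad v_{t+1}=\beta_2v_t+(1-\beta_2)g_t^2,\qquad \theta_{t+1}=\theta_t-\frac{\eta\,q_{t+1}}{\sqrt{v_{t+1}+\epsilon}}.$$

This is Adam [2], with $\epsilon$ inside the root as in [7] and without bias correction as in [5]. We fix any $\beta_1\in[0,1)$, $\epsilon>0$ and $\gamma\in(1,2)$, and set $1-\beta_2=\eta^\gamma$. For instance, $\eta=0.01$ and $\beta_2=0.999$ correspond to $\gamma=3/2$. Up to a rescaling of $\epsilon$, the input scale $\lambda$ has the same effect as giving the weights $\lambda$ times the step size of the biases.

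Two auxiliary results use a *neuron-wise* variant, as in Adam-mini [12]. There the parameters of each unit form a group, and $g_t^2$ is replaced by the squared norm of the group's gradient.

**Definition 1.** The *limit of Adam* from $\theta_0$ is a point $\theta_\infty$ such that, for every $r>0$,
$$\lim_{\tau\to\infty}\ \limsup_{\eta\to0}\ \mathbb P\big(\|\theta_{\lfloor\tau/\eta^2\rfloor}-\theta_\infty\|>r\big)=0.$$
The probability is over the shuffles, with the data and $\theta_0$ held fixed.

**Reading the Graph.** The order and signs of the units are arbitrary, so we use the error
$$\mathrm{err}(W)=\min_{P\in\mathcal P}\|\lambda W(W^\star)^{-1}-P\|_F.$$
To estimate $B$ we normalize $W$ in the manner of [21]. Permute its rows to maximize the absolute product of the diagonal entries, and divide each row by its diagonal entry. Call the result $I-\widehat B(W)$.

### 3.2 Assumptions

**Assumption 1 (Independent Mechanisms).** The $d$ mechanisms of a random environment are mutually independent. Every noise law has a density. The slopes and noises have finite eighth moments under the pooled law, and $B_{kl}\ne0$ for every edge $l\to k$.

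**Assumption 2 (Heterogeneity).** The numbers $h_k=\mathrm{Var}(\mathbb E[Z_k\mid e])$ are pairwise distinct.

Here $h_k$ is the fraction of the residual variance of node $k$ that is explained by the environment. All these fractions may be arbitrarily small. One of them may be zero, as for a response whose mechanism is invariant. Independence enters the proof through the following fact.

**Proposition 1.** *Under Assumption 1, $\mathrm{Cov}(Z)=I$ and $\mathrm{Cov}(\mathbb E[Z\mid e])=\mathrm{diag}(h_1,\dots,h_d)$.*

For models other than (1), we need a standard regularity notion.

**Definition 2.** A compact real-analytic submanifold $\Gamma$ is a *nondegenerate manifold of minimizers* of $L$ if, on $\Gamma$, the loss is constant, its gradient vanishes, and its Hessian is positive semidefinite with kernel equal to the tangent space of $\Gamma$. Its *basin* is the set of points from which the gradient flow of $L$ converges to a point of $\Gamma$.

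### 3.3 Convergence Analysis

**Theorem 2 (Main Theorem).** *Under Assumptions 1 and 2 there is a constant $C$, depending only on $m$ and the law of the environments, with the following property. Let $\alpha\in(0,1)$, $\lambda\le1/C$ and $n\ge C/\alpha$. With probability at least $1-\alpha$ over the data, and almost surely over the initialization, Algorithm 1 has a limit $(W_\infty,b_\infty)$, and*
$$\mathrm{err}(W_\infty)+\|\widehat B(W_\infty)-B\|_F\le C\Big(\lambda+\frac1{\sqrt{\alpha n}}\Big).$$

The constant does not depend on $\epsilon$ or $\beta_1$. With $\lambda=n^{-1/2}$, all causal coefficients are estimated at the parametric rate. Thresholding $\widehat B$ at $n^{-1/4}$ then returns the exact directed graph with probability tending to one.

The conclusion depends on both the optimizer and the grouping of samples by environment.

**Theorem 3 (Negative Results for SGD and Pooled Data).**

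*(a) Consider any optimizer that commutes with the rotations $\theta\mapsto R\theta$. This includes SGD with any step sizes, momentum, weight decay and batches. For every data set, time $t$ and $r>0$,*
$$\mathbb P(\mathrm{err}(W_t)\le r)\le C_d\,r^{d(d-1)/2}.$$

*(b) There are two models satisfying Assumptions 1 and 2, with graphs $1\to2$ and $2\to1$, that have the same pooled law. Any method that sees only independent pooled samples finds the graph with probability at most $1/2$ in one of them. In particular, Theorem 2 fails for $m=1$.*

Theorem 2 works through shifts in the residual means. The same bias gives exact recovery when only the variances change, and then no small input scale is needed.

**Theorem 4 (Variance Shifts).** *Let $\lambda=1$ and $A=(W^\star)^{-1}$. Suppose that batch $e$ has mean zero and covariance $A\Lambda_eA^\top$, where the $\Lambda_e$ are diagonal with average $I$. Suppose that the $d$ vectors $((\Lambda_e)_{kk}-1)_{e\le n}$ are mutually orthogonal, with mean squares $\sigma_k^2>0$.*

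*(a) The limit of Algorithm 1 has $\mathrm{err}(W_\infty)=0$ with positive probability. If $d=2$, this holds almost surely.*

*(b) For the neuron-wise variant it holds almost surely in every dimension, provided the numbers $\sigma_k^2\sum_jA_{jk}^2$ are distinct.*

Linearity is not essential either. Give each node a finite list of positive conditional densities $p_k(x_k\mid x_{\mathrm{pa}(k)})$, and let the environments be all combinations of these. Let $\bar F_k$ be the conditional distribution function of the average density of node $k$, and let $\Phi$ be the standard normal distribution function. The structural noises of the pooled model are
$$Z_k=\Phi^{-1}\big(\bar F_k(X_k\mid X_{\mathrm{pa}(k)})\big).$$
The learner observes $X$ or an unknown diffeomorphic image of it. It fits a flow $f_\theta=\lambda W\varphi_\vartheta+b$, where $W\in\mathbb R^{d\times J}$ and $\varphi_\vartheta$ is a network. All parameters $\theta=(W,b,\vartheta)$ are trained on the population losses
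$$L_e(\theta)=\mathbb E\big[\tfrac12\|f_\theta\|^2-\log|\det Df_\theta|\ \big|\ e\big].$$

**Theorem 5 (Nonlinear Mechanisms).** *Suppose that $f_{\theta^\star}=Z$ for some $\theta^\star$, and that Assumption 2 holds for this $Z$. Suppose that the losses are real-analytic on a rotation-invariant open set containing $\theta^\star$, and that the rotation orbit of $\theta^\star$ is a nondegenerate manifold of minimizers. There is a constant $C$, independent of $\lambda$, such that the following holds for $\lambda\le1/C$. If the initialization is supported in the basin, then almost surely $f_{\theta_\infty}=RZ$ with $\min_{P\in\mathcal P}\|R-P\|_F\le C\lambda$.*

Thus, when the pooled likelihood determines the noises up to a rotation, Adam determines the rotation. Finally we return to the model of [1].

**Example 1 (Multi-Environment Matrix Sensing).** Let $[U^\star,V^\star]\in\mathbb R^{d\times(r_1+r_2)}$ have orthonormal columns, and let the matrices $\Sigma^{(e)}$ be symmetric. For $U\in\mathbb R^{d\times(r_1+r_2)}$, consider the population losses
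$$L_e(U)=\tfrac14\big\|UU^\top-U^\star U^{\star\top}-V^\star\Sigma^{(e)}V^{\star\top}\big\|_F^2.$$
Assume that the average $\bar\Sigma$ and the matrix $\frac1n\sum_e(\Sigma^{(e)}-\bar\Sigma)^2$ are positive definite. Run neuron-wise Adam from a Gaussian initialization, with the columns of $U$ as units. Almost surely, exactly $r_1$ columns $u_i$ of the limit have vanishing second-moment buffer, and these satisfy $\sum u_iu_i^\top=U^\star U^{\star\top}$.

The model still fits the pooled signal, but it stores the invariant part in separate units that the optimizer's state identifies. This needs neither the large variance nor the diagonal dominance assumed in [1]. The proof is in Appendix D.

## 4 Proof Sketch

All the positive results follow from one description of Adam's implicit bias. Let $G$ range over the groups of coordinates, which are singletons for Algorithm 1. Define
$$V_G(\theta)=\frac1n\sum_e\|\nabla_GL_e(\theta)\|^2,\qquad \Psi(\theta)=\sum_G\sqrt{V_G(\theta)+\epsilon}.$$
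At a pooled minimizer, $V_G$ is the variance of the gradient across environments. So $\Psi$ is a smoothed group-$\ell_1$ norm of the changes that the environments ask for. Let $S(v)$ be the diagonal matrix equal to $(v_G+\epsilon)^{-1/2}$ on group $G$.

**Theorem 6 (Implicit Regularizer).** *Let $L_1,\dots,L_n$ be any real-analytic losses, with $n\ge2$. Let $\theta_0$ lie in the basin of a nondegenerate manifold $\Gamma$ of minimizers of their average. Give $\Gamma$ the metric $\langle a,S(V(\theta))^{-1}a'\rangle$, and let $\bar\theta(\tau)$ solve*
$$\frac{d\bar\theta}{d\tau}=-c\,\mathrm{grad}_\Gamma\Psi(\bar\theta),\qquad c=\sum_{l=1}^{n-1}\frac{(n-l)(1-\beta_1^l)}{n(n-1)}>0, \tag{2}$$
*where $\bar\theta(0)$ is the limit of the gradient flow of $L$ from $\theta_0$. For each $\tau>0$ and $t=\lfloor\tau/\eta^2\rfloor$,*
$$(\theta_t,v_t)\longrightarrow\big(\bar\theta(\tau),V(\bar\theta(\tau))\big)\quad\text{in probability as }\eta\to0.$$
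*The limit of Adam exists and equals $\lim_{\tau\to\infty}\bar\theta(\tau)$. Unless $\bar\theta(0)$ lies in a fixed null subset of $\Gamma$, this limit is a second-order critical point of $\Psi|_\Gamma$.*

Training therefore has two phases. In Phase 1, Adam fits the pooled data and lands at a uniformly random rotation. In Phase 2, it follows (2).

For the loss (1), $\Gamma$ is a single orbit $\{R\theta^\circ\}$. Let $K_0$ be the across-environment covariance of the bias gradient at $\theta^\circ$, and let $K_j$ be that of column $j$ of the weight gradient. Gradients rotate with the parameters, so
$$\Psi(R\theta^\circ)=\sum_{j\ge0}F_{K_j}(R),\qquad F_K(R)=\sum_{i=1}^d\sqrt{(RKR^\top)_{ii}+\epsilon}. \tag{3}$$
Without the square roots this would be a sum of traces, constant in $R$. With them, each term favors rotations that diagonalize its matrix. Proposition 1 makes $K_0$ nearly diagonal in the causal basis, and the other matrices are of order $\lambda^2$. The next lemma shows that all second-order critical points are then nearly causal.

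**Lemma 1 (Landscape).** *Let $K_0,\dots,K_J$ be positive semidefinite, and let $R$ be a second-order critical point of $\sum_jF_{K_j}$ on $\mathrm O(d)$.*

*(a) If $J=0$, then $RK_0R^\top$ is diagonal.*

*(b) Let $J\ge1$. Suppose that the eigenvalues of $K_0$ are at least $s\|K_0\|>0$ apart, that $\|K_j\|\le\delta^2\|K_0\|$ for $j\ge1$, and that every $K_j+\epsilon I$, $0\le j\le J$, has condition number at most $\kappa$. If $16Jd^2\kappa^{9/4}\delta\le s^2$, then*
$$\|R-Q\|_F\le4Jd\,\kappa^{3/2}\delta/s^2$$
*for an orthogonal matrix $Q$ whose rows are eigenvectors of $K_0$.*

## 5 Conclusions

On single-environment batches, Adam minimizes an $\ell_1$ measure of mechanism shift, and this bias suffices to recover a causal graph from arbitrarily weak heterogeneity. Our guarantees are asymptotic in the step size, and we do not bound how the training time depends on the dimension. They concern reshuffled epochs and the stated scaling of $\beta_2$. Sampling environments with replacement, hidden confounding, and convergence of nonlinear flows from outside the basin are left open.

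## A Deferred Proofs in Theorem 6

### A.1 Preliminaries

We use two standard facts about a real-analytic function with compact sublevel sets on a real-analytic Riemannian manifold.

**(F1)** Every gradient trajectory converges to a critical point, and each sublevel set carries finitely many critical values. Both are consequences of the Łojasiewicz gradient inequality [22].

**(F2)** Outside a null set of starting points, the limit is a second-order critical point. Indeed, for a $C^1$ map with everywhere invertible differential, the points whose orbits converge to a fixed point having an eigenvalue of modulus greater than one form a null set [23]. Apply this to the time-one map of the flow.

Write $\beta=\beta_1$, $\rho=1-\beta_2$ and $S_t=S(v_t)$. Note that $\eta^2\ll\rho\ll\eta$. Constants in this appendix do not depend on $\eta$, the epoch or the shuffles.

Let $\phi(\cdot)$ be the gradient flow of $L$ from $\theta_0$. Fix a compact neighborhood $\mathcal K$ of the union of this trajectory and $\Gamma$, and let $\bar g$ bound every $\|\nabla L_e\|$ on it. Until the iterates leave $\mathcal K$, we have $\|q_t\|\le\bar g$ and $0\le v_{t,G}\le\bar g^2$. Hence $S_t$ is bounded above and below, $S_{t+1}-S_t=O(\rho)$, and $\theta_{t+1}-\theta_t=O(\eta)$. We derive all estimates up to the first exit from $\mathcal K$. Section A.3 shows that no exit occurs for small $\eta$.

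Let $L^\star$ be the value of $L$ on $\Gamma$. Choose a closed tube $\mathcal N$ around $\Gamma$, inside the interior of $\mathcal K$, thin enough for the following two properties. First, by nondegeneracy,
$$\mathrm{dist}(y,\Gamma)^2\asymp L(y)-L^\star\asymp\|\nabla L(y)\|^2\quad\text{on }\mathcal N, \tag{4}$$
where $\asymp$ means equality up to constant factors. Second, the point $\pi(y,v)$ of $\Gamma$ nearest to $y$ in the inner product $S(v)^{-1}$ is a smooth function of $y\in\mathcal N$ and of $v$ in the above range.

For $\bar\theta\in\Gamma$ we have $\pi(\bar\theta,v)=\bar\theta$, so $\partial_v\pi(\bar\theta,v)=0$. The derivative $\Pi=\partial_y\pi(\bar\theta,v)$ is the $S(v)^{-1}$-orthogonal projection onto the tangent space. The Hessian is symmetric and annihilates tangent vectors, so
$$\Pi\,S(v)\,\nabla^2L(\bar\theta)=0. \tag{5}$$
For $v=V(\bar\theta)$, the gradient in (2) is $\mathrm{grad}_\Gamma\Psi=\Pi S(v)\nabla\Psi$.

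### A.2 Expansion of One Epoch

Put $\omega=\beta/(1-\beta)$ and $y_t=\theta_t-\eta\omega S_tq_t$. Since $(1+\omega)q_{t+1}-\omega q_t=g_t$,
$$y_{t+1}=y_t-\eta S_{t+1}g_t-\eta\omega(S_{t+1}-S_t)q_t=y_t-\eta S_tg_t+O(\eta\rho). \tag{6}$$

Fix an epoch with order $e_0,\dots,e_{n-1}$. Let $y,q,v,S$ be the values at its start, and let $y^+,v^+$ be those at its end. Write $g^e=\nabla L_e(y)$ and $H^e=\nabla^2L_e(y)$.

The gradient used in step $j$ of the epoch is $g^{e_j}+O(\eta)$. Before step $i$, the momentum multiplied by $\omega$ is therefore $\omega\beta^iq+\sum_{j<i}\beta^{i-j}g^{e_j}+O(\eta)$. By (6), the parameter at that moment is $y-\eta Sa_i+O(\eta^2)$, where
$$a_i=\sum_{j<i}(1-\beta^{i-j})g^{e_j}-\omega\beta^iq.$$
Expand each gradient to first order around $y$ and sum (6) over the epoch. Using $\eta^3\le\eta\rho$ and $\rho^2\le\eta\rho$, we get
$$y^+=y-n\eta S\nabla L(y)+\eta^2S\zeta+O(\eta\rho),\qquad \zeta=\sum_iH^{e_i}Sa_i=O(1), \tag{7}$$
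$$v^+=(1-n\rho)v+n\rho V(y)+O(\eta\rho). \tag{8}$$

Condition on the past. Then $\mathbb EH^{e_i}=\nabla^2L(y)$, and for $i\ne j$,
$$\mathbb E\,H^{e_i}Sg^{e_j}=\frac{n^2\,\nabla^2L(y)S\nabla L(y)-\sum_eH^eSg^e}{n(n-1)}.$$
The weights $1-\beta^{i-j}$, over all pairs $j<i$, sum to $cn(n-1)$. Differentiating $\Psi$ gives $\nabla\Psi(y)=\frac1n\sum_eH^eS(V(y))g^e$. Hence, for some bounded vector $u$,
$$\mathbb E[\zeta\mid\text{past}]=\nabla^2L(y)\,u-cn\nabla\Psi(y)+O(\|v-V(y)\|). \tag{9}$$

### A.3 Analysis for Phase 1

Let $Y_k=y_{kn}$. By (4), we can choose $\ell>0$ so that $\mathcal N_0=\{y\in\mathcal N:L(y)-L^\star\le\ell\}$ has positive distance from the boundary of $\mathcal N$. Take $T$ so large that $\phi(T)$ is in the interior of $\mathcal N_0$, and put $k_1=\lfloor T\sqrt\epsilon/(n\eta)\rfloor$.

For $k\le k_1$ we have $v_{kn}=O(T\rho/\eta)\to0$. Thus (7) reads
$$Y_{k+1}=Y_k-n\eta\epsilon^{-1/2}\nabla L(Y_k)+o(\eta).$$
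This is an Euler scheme for $\phi$ on $[0,T]$. By Gronwall's inequality it converges to $\phi$, uniformly over the shuffles. In particular, the iterates stay in $\mathcal K$ and $Y_{k_1}\to\phi(T)$.

From now on constants do not depend on $T$. Put $D_k=L(Y_k)-L^\star$. If $Y_k\in\mathcal N_0$, then (7), Taylor's formula, Young's inequality and (4) give constants $a_0,a>0$ with
$$D_{k+1}\le D_k-a_0\eta\|\nabla L(Y_k)\|^2+C\eta^2\|\nabla L(Y_k)\|+C\eta^4\le(1-a\eta)D_k+C\eta^3.$$
For small $\eta$ this implies $D_{k+1}\le\ell$. The step has length $O(\eta)$, so $Y_{k+1}\in\mathcal N_0$. By induction the iterates never leave $\mathcal K$, and
$$\mathrm{dist}(Y_k,\Gamma)\le C\sqrt{D_{k_1}}\,e^{-a\eta(k-k_1)/2}+C\eta\qquad(k\ge k_1). \tag{10}$$

Set $k_2=k_1+\lceil2\log(1/\eta)/(a\eta)\rceil$. Summing (7) with the help of (10) yields
$$\|Y_{k_2}-Y_{k_1}\|\le C\sqrt{D_{k_1}}+C\eta\log(1/\eta).$$
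Therefore, uniformly over the shuffles,
$$\limsup_{\eta\to0}\|Y_{k_2}-\bar\theta(0)\|\le r_T:=\|\phi(T)-\bar\theta(0)\|+C\sqrt{L(\phi(T))-L^\star}. \tag{11}$$
Here $r_T\to0$ as $T\to\infty$.

### A.4 Analysis for Phase 2

For $k\ge k_2$, (10) and (7) give $\mathrm{dist}(Y_k,\Gamma)=O(\eta)$ and $Y_{k+1}-Y_k=O(\eta^2)$. By (8), the error $w_k=\|v_{kn}-V(Y_k)\|$ satisfies $w_{k+1}\le(1-n\rho)w_k+C\eta^2$. Hence
$$w_k\le C(1-n\rho)^{k-k_2}+C\eta^2/\rho. \tag{12}$$

Let $\bar\theta_k=\pi(Y_k,v_{kn})$ and $\Pi_k=\partial_y\pi(\bar\theta_k,v_{kn})$. Within distance $O(\eta)$ of $\bar\theta_k$ we have $\partial_v\pi=O(\eta)$ and $\partial_y\pi(\cdot,v_{kn})=\Pi_k+O(\eta)$. The buffer moves by $O(\rho)$ in one epoch, so
$$\bar\theta_{k+1}-\bar\theta_k=\Pi_k(Y_{k+1}-Y_k)+O(\eta\rho).$$
We also have $\nabla L(Y_k)=\nabla^2L(\bar\theta_k)(Y_k-\bar\theta_k)+O(\eta^2)$. So (5) gives
$$\Pi_kS_{kn}\nabla L(Y_k)=O(\eta^2),\qquad \Pi_kS_{kn}\nabla^2L(Y_k)=O(\eta).$$
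Inserting (7) and (9), we obtain
$$\bar\theta_{k+1}-\bar\theta_k=-cn\eta^2\,\mathrm{grad}_\Gamma\Psi(\bar\theta_k)+\eta^2N_k+O(\eta\rho+\eta^2w_k),$$
where the $N_k$ are bounded martingale differences.

Sum this up to $k_3=\lfloor\tau/(n\eta^2)\rfloor$. By (12), the remainders total $O(\rho/\eta+\eta^2/\rho)$. By Doob's inequality, the largest partial sum of the terms $\eta^2N_k$ has expected norm $O(\eta)$. The vector field in (2) is Lipschitz on $\Gamma$, so Gronwall's inequality gives
$$\mathbb E\big\|\bar\theta_{k_3}-\bar\theta\big(n\eta^2(k_3-k_2)\big)\big\|\le C\big(\mathbb E\|\bar\theta_{k_2}-\bar\theta(0)\|+\eta+\rho/\eta+\eta^2/\rho\big).$$
Now $\eta^2k_2\to0$ and $\theta_{\lfloor\tau/\eta^2\rfloor}=\bar\theta_{k_3}+O(\eta)$. By (11),
$$\limsup_{\eta\to0}\mathbb E\|\theta_{\lfloor\tau/\eta^2\rfloor}-\bar\theta(\tau)\|\le Cr_T.$$
Letting $T\to\infty$ proves the convergence of the parameters, and (12) gives that of the buffers. The remaining claims follow from (F1) and (F2) applied to $\Psi|_\Gamma$. ∎

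**Corollary 1.** *Suppose that the losses are rotation invariant and that $\Gamma=\{R\theta^\circ\}$ is a single orbit on which the rotations act freely. If the initialization is rotation invariant and supported in the basin, then $\bar\theta(0)$ is Haar distributed. Almost surely, $\theta_\infty=R\theta^\circ$ for a second-order critical point $R$ of $R\mapsto\Psi(R\theta^\circ)$.*

*Proof.* The gradient flow of $L$ commutes with rotations. So the law of $\bar\theta(0)$ is invariant, hence Haar, and it gives zero mass to the null set of Theorem 6. ∎

## B Deferred Proofs

### B.1 Proof of Proposition 1

Draw two samples $X,X'$ from one random environment, with standardized residuals $Z,Z'$. Let $l$ precede $k$ in a topological order. Let $\mathcal F$ be generated by the mechanisms of the nodes preceding $k$ and by their noises in both samples. We have
$$((I-B)X)_k=\sum_{j\in\mathrm{pa}(k)}(B^{(e)}_{kj}-B_{kj})X_j+\xi_k.$$
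The parents are $\mathcal F$-measurable, while the slopes and the noise of node $k$ are independent of $\mathcal F$. Thus $\mathbb E[Z_k\mid\mathcal F]=0$.

Both $Z_l$ and $Z_l'$ are $\mathcal F$-measurable, so $\mathbb EZ_kZ_l=\mathbb EZ_kZ_l'=0$. The samples are independent given $e$, so the second expectation equals $\mathbb E\big[\mathbb E[Z_k\mid e]\,\mathbb E[Z_l\mid e]\big]$. The diagonal entries are as claimed by definition. ∎

### B.2 Proof of Lemma 1

The case $K_0=0$ of (a) is trivial. Otherwise, rescale all matrices and $\epsilon$ so that $\|K_0\|=1$. Let $\psi(u)=\sqrt{u+\epsilon}$ and $a=-\psi''(1)=\frac14(1+\epsilon)^{-3/2}$. In case (a), let $\kappa$ be the condition number of $K_0+\epsilon I$.

Fix $i\ne k$, and rotate rows $i$ and $k$ of $R$ in their plane by an angle $t$. For a matrix $K$, put $M=RKR^\top$ and $\Delta=M_{kk}-M_{ii}$. Along the rotation, $M_{ii}+M_{kk}$ is constant. At $t=0$ we have $M_{ii}'=2M_{ik}$ and $M_{ii}''=2\Delta$. By the mean value theorem,
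$$F_K'=2a_1M_{ik}\Delta,\qquad F_K''=2a_1\Delta^2-4(a_2+a_3)M_{ik}^2, \tag{13}$$
where $a_1,a_2,a_3$ are values of $-\psi''$ between the extreme eigenvalues of $K$.

**The small matrices.** Let $K=K_j$ with $j\ge1$, and put $u=\|K_j\|$. The hypothesis of (b) forces $\delta\le1$, so $u\le\delta^2\le1$. We have $|M_{ik}|,|\Delta|\le u$ and
$$a_1u^2\le\tfrac14\kappa^{3/2}\sqrt u\,\Big(\frac u{u+\epsilon}\Big)^{3/2}\le\kappa^{3/2}\delta a.$$
Put $\chi=2J\kappa^{3/2}\delta$, with $\chi=0$ in case (a). The terms with $j\ge1$ together contribute at most $a\chi$ in absolute value to the first derivative. They contribute at most $a\chi$ to the second derivative.

**The leading matrix.** Now let $M=RK_0R^\top$. In (13) we have $a\le a_1,a_2,a_3\le\kappa^{3/2}a$. The total first derivative vanishes and the total second derivative is nonnegative. Hence
$$|M_{ik}\Delta|\le\chi/2,\qquad 8M_{ik}^2\le2\kappa^{3/2}\Delta^2+\chi. \tag{14}$$
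Multiply the second inequality by $M_{ik}^2$ and use the first. This gives $8M_{ik}^4\le\kappa^{3/2}\chi^2/2+\chi M_{ik}^2$, which forces $M_{ik}^2\le\kappa^{3/4}\chi/2$. Part (a) follows.

In case (b), the off-diagonal part of $M$ has norm at most $d(\kappa^{3/4}\chi/2)^{1/2}\le s/4$. By Weyl's inequality, the diagonal entries of $M$ can be matched one-to-one with the eigenvalues of $K_0$, with errors at most $s/4$. So $|\Delta|\ge s/2$ for every pair, and (14) improves to $|M_{ik}|\le\chi/s$.

The $i$th row $r_i$ of $R$ therefore satisfies
$$\|(K_0-M_{ii}I)r_i\|^2=\sum_{k\ne i}M_{ik}^2\le d\chi^2/s^2.$$
All eigenvalues other than the matched one are at least $3s/4$ from $M_{ii}$. Hence the component of $r_i$ orthogonal to the matched eigenvector has squared norm at most $16d\chi^2/(9s^4)$. With a suitable sign, the squared distance from $r_i$ to that unit eigenvector is at most twice this. Summing over $i$ gives $\|R-Q\|_F\le2d\chi/s^2$. ∎

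### B.3 Proof of Theorem 2

**The pooled loss.** Let $\bar x$ and $\widehat\Sigma$ be the mean and covariance of all $nm$ samples. Assume $\widehat\Sigma\succ0$, which holds on the event (15) below. Then
$$L=\tfrac12\lambda^2\,\mathrm{tr}(W\widehat\Sigma W^\top)+\tfrac12\|\lambda W\bar x+b\|^2-\log|\det W|.$$
This function has compact sublevel sets. Its critical points are given by $b=-\lambda W\bar x$ and $\lambda^2W\widehat\Sigma W^\top=I$. They form the single free orbit $\Gamma=\{R\theta^\circ\}$, where
$$\lambda W^\circ=TW^\star,\qquad T=(W^\star\widehat\Sigma W^{\star\top})^{-1/2}.$$
In the coordinates $W=(I+E)W^\circ$ and $b=u-\lambda W\bar x$,
$$L=L^\star+\tfrac14\|E+E^\top\|_F^2+\tfrac12\|u\|^2+O(\|E\|^3).$$
So $\Gamma$ is nondegenerate, and by (F1) its basin is the whole parameter space. Corollary 1 applies.

**The gradient covariances.** Write $\langle\cdot\rangle_e$ for the average over batch $e$, and $\widehat{\mathrm{Cov}}$ for the empirical covariance over environments. Let $z=W^\star(x-\mathbb EX)$, with overall sample mean $\bar z$. At $\theta^\circ$ the output of the layer is $T(z-\bar z)$, so
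$$\nabla_bL_e=T\langle z-\bar z\rangle_e,\qquad \nabla_WL_e=\lambda T\langle(z-\bar z)x^\top\rangle_e-(W^\circ)^{-\top}.$$
These gradients average to zero over $e$. Hence (3) holds with
$$K_0=T\,\widehat{\mathrm{Cov}}(\langle z\rangle_e)\,T,\qquad K_j=\lambda^2\,T\,\widehat{\mathrm{Cov}}\big(\langle zx_j\rangle_e-\bar z\langle x_j\rangle_e\big)\,T,$$
where $x_j$ denotes the $j$th coordinate and $j=1,\dots,d$.

By Proposition 1, the population version of $T$ is $I$, and that of $K_0$ is
$$K_0^\star=\tfrac1mI+\big(1-\tfrac1m\big)\mathrm{diag}(h_1,\dots,h_d).$$
This matrix is diagonal and positive definite. Since $m\ge2$, its entries are distinct.

The population version of $\lambda^{-2}K_j$ is
$$K_j^\star=\mathrm{Cov}(\langle zx_j\rangle_e)\succeq\tfrac1m\,\mathbb E\,\mathrm{Cov}(ZX_j\mid e).$$
For $u\ne0$, the variable $(u^\top Z)X_j$ is a nonconstant polynomial in $X$, and $X$ has a density in every environment. Thus $K_j^\star\succ0$.

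**Concentration.** Each coordinate of $X$ is a sum over directed paths of products of independent slopes and noises, so $\mathbb E\|X\|^8<\infty$. The matrices above are therefore smooth functions of averages of $n$ i.i.d. variables with finite variance. By Chebyshev's inequality, if $\alpha n\ge C$, then with probability at least $1-\alpha$,
$$\|T-I\|+\|K_0-K_0^\star\|+\sum_{j=1}^d\|\lambda^{-2}K_j-K_j^\star\|\le C(\alpha n)^{-1/2}. \tag{15}$$

**Conclusion.** Work on this event, with $\alpha n$ large and $\lambda$ small. Lemma 1(b) applies with $J=d$, $s\ge1/C$, $\kappa\le C$ and $\delta\le C\lambda$. The bound on $\kappa$ is uniform in $\epsilon$, because adding $\epsilon I$ cannot increase a condition number.

Thus $\theta_\infty=R\theta^\circ$ with $\|R-Q\|_F\le C\lambda$, where the rows of $Q$ are eigenvectors of $K_0$. Eigenvectors of simple eigenvalues are locally Lipschitz in the matrix. So (15) places $Q$ within $C(\alpha n)^{-1/2}$ of $\mathcal P$. Since $\lambda W_\infty(W^\star)^{-1}=RT$, the bound on $\mathrm{err}(W_\infty)$ follows.

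Finally, $W^\star$ is triangular in a topological order and has a nonzero diagonal. Exactly one ordering of its rows therefore has a nonzero diagonal product. Hence $\widehat B(PW^\star)=B$ for every $P\in\mathcal P$, and $\widehat B$ is smooth near these points. Since $\widehat B(W)=\widehat B(\lambda W)$, the bound on $\widehat B(W_\infty)$ follows. ∎

### B.4 The Failure of SGD and of Pooled Data

*Proof of Theorem 3.* (a) The gradient of an invariant loss is equivariant, so the listed forms of SGD commute with rotations. For any such optimizer, $W_t$ has the same law as $RW_t$, where $R$ is Haar distributed and independent of $W_t$.

Fix $M=\lambda W_t(W^\star)^{-1}$ and $P\in\mathcal P$. The set of $R$ with $\|RM-P\|_F=\|M-R^\top P\|_F\le r$ has diameter at most $2r$. Its Haar measure is thus at most a constant times $r^{d(d-1)/2}$. Sum over $P$.

(b) Fix distinct $h_1,h_2\in(0,1)$, and put $s_1^2=1$ and $s_2^2=3/4$. Each environment draws independent means $\mu_k\sim N(0,h_ks_k^2)$ and uses noises $\xi_k\sim N(\mu_k,(1-h_k)s_k^2)$. Let $X_1=\xi_1$ and $X_2=X_1/2+\xi_2$. Both assumptions hold.

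The pooled law is centered Gaussian with unit variances and correlation $1/2$. Exchanging the two coordinates reverses the edge and preserves this law. When $m=1$, the data are independent pooled samples. ∎

### B.5 Proof of Theorem 4

As in Section B.3, Corollary 1 applies, now with $\theta^\circ=(W^\star,0)$. At this point $\nabla_bL_e=0$ and $\nabla_WL_e=(\Lambda_e-I)A^\top$. Hence $K_0=0$. By the orthogonality assumption, each $K_j$ with $j\ge1$ is diagonal, with $(K_j)_{kk}=\sigma_k^2A_{jk}^2$.

(a) The matrix $(R_{ik}^2)$ is doubly stochastic, so Jensen's inequality gives $F_{K_j}(R)\ge F_{K_j}(I)$. Equality requires $(K_j)_{kk}$ to be constant as $k$ ranges over the support of any one row of $R$.

If $k$ precedes $l$ in a topological order, then $A_{kk}\ne0$ and $A_{kl}=0$. So $(K_k)_{kk}>0=(K_k)_{ll}$. Equality for all $j$ thus forces each row of $R$ to have a single nonzero entry. The global minimizers of $\Psi$ on $\Gamma$ are therefore exactly the points with $R\in\mathcal P$.

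By (F1), $\Psi|_\Gamma$ has finitely many critical values. Every trajectory of (2) that starts below the second smallest one converges to a global minimizer. These starting points form a nonempty open set, which has positive Haar measure.

For $d=2$, parametrize each component of $\mathrm O(2)$ by an angle $t$. Then $\Psi=H(\cos^2t)$, and $H''<0$ because some $K_j$ has distinct diagonal entries. At a critical point with $\sin2t\ne0$ we have $H'=0$, so the second derivative is $H''\sin^22t<0$. Thus every second-order critical point has $\sin2t=0$, which means $R\in\mathcal P$.

(b) For the neuron-wise variant, $\Psi(R\theta^\circ)=F_K(R)$ with $K=\sum_jK_j$. This matrix is diagonal with distinct entries. By Lemma 1(a), $RKR^\top$ is diagonal at the limit, so $R\in\mathcal P$. ∎

## C Nonlinear Mechanisms

*Proof of Theorem 5.* Choose the environment uniformly, so that its mechanisms are independent, and draw two samples from it. Condition on the mechanisms of the nodes preceding $k$ and on their values in both samples. The conditional distribution function of $X_k$ is then $\bar F_k(\cdot\mid X_{\mathrm{pa}(k)})$, so $Z_k$ is conditionally standard normal. As in Section B.1, the vectors $\mu_e=\mathbb E[Z\mid e]$ have mean zero and covariance $\mathrm{diag}(h_1,\dots,h_d)$.

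Each loss depends on $W$ only through $\lambda W$ and is invariant under rotations of $(W,b)$. At $R\theta^\star$, the bias gradient is therefore $R\mu_e$. The weight gradient is $\lambda RG_e$ for a matrix $G_e$ that does not depend on $R$ or $\lambda$. The gradient in $\vartheta$ does not depend on $R$.

So (3) holds up to an additive constant, with $K_0=\mathrm{diag}(h_1,\dots,h_d)$ and $\|K_j\|\le C\lambda^2$ for $1\le j\le J$. For fixed $\epsilon$ and $\lambda\le1$, the condition numbers of $K_j+\epsilon I$ are bounded. Corollary 1 and Lemma 1(b) give $\|R-Q\|_F\le C\lambda$, and Assumption 2 gives $Q\in\mathcal P$. ∎

The nondegeneracy condition can be checked directly. For example, take the pooled model $X_1=Z_1$, $X_2=\tanh X_1+Z_2$ and the features $\varphi(x)=(x_1,x_2,\tanh x_1)$. A change of parameters perturbs the flow by a field $u(z)=u_0+Mz+u_1\tanh z_1$. By Gaussian integration by parts, the second derivative of $L$ in this direction is
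$$\mathbb E\big[\|u\|^2+\mathrm{tr}((Du)^2)\big]=\mathbb E(Z^\top u-\mathrm{div}\,u)^2.$$
If this vanishes, then $z^\top u=\mathrm{div}\,u$ identically. Quadratic growth forces $M$ to be skew, and the remaining terms force $u_0=u_1=0$. So only rotations are degenerate.

## D Multi-Environment Matrix Sensing

We prove the claim in Example 1. Put $r=r_1+r_2$, $U^\circ=[U^\star,V^\star\bar\Sigma^{1/2}]$ and $\bar A=U^\circ U^{\circ\top}$. Up to a constant, $L(U)=\frac14\|UU^\top-\bar A\|_F^2$. Its minimizers form the free orbit $\Gamma=\{U^\circ R^\top:R\in\mathrm O(r)\}$. The Hessian on $\Gamma$ is $E\mapsto\frac12\|UE^\top+EU^\top\|_F^2$. It vanishes only when $E$ is $U$ times a skew matrix, so $\Gamma$ is nondegenerate.

A critical point satisfies $UU^\top U=\bar AU$. If $U$ has rank $r$, then it has the same column space as $\bar A$, and so $UU^\top=\bar A$. Otherwise, choose a unit vector $a\in\ker U$ and a vector $w$ with $U^\top w=0$ and $w^\top\bar Aw>0$. Such a $w$ exists because $\mathrm{rank}\,U<\mathrm{rank}\,\bar A$. The second derivative of $L$ along $wa^\top$ is $-w^\top\bar Aw<0$. By (F1) and (F2), almost every initialization lies in the basin of $\Gamma$.

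On $\Gamma$ we have $\nabla L_e=-V^\star(\Sigma^{(e)}-\bar\Sigma)V^{\star\top}U$. At $U=U^\circ R^\top$, the second moment of the gradient of column $i$ is thus $(RKR^\top)_{ii}$, where
$$K=\begin{pmatrix}0&0\\0&\bar\Sigma^{1/2}\Big[\frac1n\sum_e(\Sigma^{(e)}-\bar\Sigma)^2\Big]\bar\Sigma^{1/2}\end{pmatrix}.$$
By Corollary 1 and Lemma 1(a), $RKR^\top$ is almost surely diagonal at the limit. By Theorem 6, its diagonal entries are the limiting buffers.

The matrix $K$ has rank $r_2$, so exactly $r_1$ of these entries vanish. The corresponding rows of $R$ form an orthonormal basis of $\ker K=\mathbb R^{r_1}\times\{0\}$. The corresponding columns $u_i$ of $U^\circ R^\top$ therefore satisfy $\sum u_iu_i^\top=U^\star U^{\star\top}$. ∎
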